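\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\wto}{\rightharpoonup}

\title{A Necessary and Sufficient Condition for Testing Treatment Effect Homogeneity When One Nuisance Function Is Unrestricted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
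Tests for heterogeneous treatment effects are usually justified by assuming convergence rates for the nuisance estimators. This paper determines what must be assumed, under unconfoundedness, overlap and bounded outcomes. We allow an arbitrary model for the covariates and treatment with unrestricted outcomes, or an arbitrary model for the control arm with unrestricted propensity score and treated outcomes. We prove that a test of homogeneity with pointwise asymptotic level and consistency against every fixed alternative exists if and only if the modeled nuisance function is \emph{certifiable}: its estimation error has an asymptotically valid upper bound that can be computed from the data and tends to zero. The same condition characterizes the existence of shrinking confidence intervals for the average effect (on the treated, in the second model). For a fixed covariate law, we describe the certifiable propensity classes exactly, and we also settle the case in which both nuisance functions lie in closed convex classes and consistency is required against all alternatives. Any fixed convergence rate for one nuisance function suffices, however slow, whereas continuity of both does not suffice even with one covariate. Finally, when the propensity score is certifiable, the variance of the Conditional Average Treatment Effect (CATE) has a shrinking confidence interval if and only if the CATE itself is certifiable.
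\end{abstract}

\section{Introduction}

Inference on the Average Treatment Effect (ATE) in observational studies now routinely combines doubly robust scores with machine learning \citep{chern}. The same tools are used to ask whether the Conditional Average Treatment Effect (CATE), $\tau(x)=\E[Y(1)-Y(0)\mid X=x]$, varies at all. \citet{yu} tests the hypothesis $\theta=\Var(\tau(X))=0$ with an intra-fold sample split. That paper shows that the test has the correct asymptotic level, that it is consistent against every fixed alternative, and that the studentized estimator of $\theta$ is asymptotically normal. These conclusions are obtained by assuming that the propensity score, the outcome regressions and the CATE are all estimated at rate $o_P(n^{-1/4})$.

It is not clear that such conclusions need any assumption of this kind. They are pointwise: the distribution is held fixed while the sample grows. In that sense every nuisance function, and hence $\theta$, can be estimated consistently with no smoothness or sparsity \citep{stone}. The best known obstacles to testing and interval estimation concern guarantees that hold uniformly over distributions \citep{rr,sp}. We therefore ask in exactly which models the pointwise conclusions can be obtained by some procedure.

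Our answer is that the analyst must be able to tell how accurate a nuisance estimate is. We call a regression function certifiable if it has an estimator, together with a data-dependent error bound, such that the bound is asymptotically valid and tends to zero. Assume unconfoundedness, overlap and bounded outcomes. Take any set of distributions for the covariates and treatment, and leave the outcomes unrestricted. Theorem~\ref{thm:main} shows that a valid and consistent test of homogeneity exists if and only if the propensity score is certifiable. The same condition is equivalent to the existence of a shrinking confidence interval for the ATE, and of a valid and consistent test of conditional independence. A parallel equivalence holds when only the control arm is modeled. The set of distributions need not be convex, dominated or even measurable.

Three further results make the condition concrete. First, for a fixed covariate law we characterize the certifiable propensity classes (Theorem~\ref{thm:classes}). If the test must remain consistent when the propensity model is wrong, then the existence of \emph{some} convergence rate is necessary and sufficient. A closed convex class is certifiable exactly when it is compact. Second, for a fixed covariate law and closed convex classes for both nuisance functions, we find the exact condition on their product for a valid test to be consistent against all alternatives (Theorem~\ref{thm:pair}). In these convex models, pointwise validity is attainable only if uniform validity is. Third, when the propensity score is certifiable, shrinking intervals for $\theta$ exist exactly when the whole CATE is certifiable (Theorem~\ref{thm:theta}). Thus in a randomized experiment with a merely continuous CATE, homogeneity can be tested, but $\theta$ has no shrinking confidence interval.

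The main difficulty is necessity. A test answers one question about a scalar, and the sample size at which it becomes reliable may vary arbitrarily with the distribution. From this we must extract an error bound for an entire function. We apply the Baire category theorem to the \emph{unrestricted} nuisance function. This divides the model into countably many pieces, on each of which the test is uniformly reliable under small perturbations of that function. If the modeled nuisance could vary invisibly within a piece, such a perturbation would turn the variation into a fixed alternative that the test misses. Hence the second moment of the modeled nuisance is continuous on each piece, and this yields the error bound.

Two strands of literature are closely related. The first studies inference under rate or smoothness conditions. It includes tests of homogeneity \citep{crump,dukes,lapenta,lusong}, inference on $\theta$ and other degenerate parameters \citep{sanchez,williamson}, and optimal estimation for given smoothness or given nuisance error budgets \citep{kennedy,bkw,gu}. \citet{lmr} show how data can reveal that the bias of a doubly robust estimator is large. Our results concern the opposite task of bounding it from above, and they identify the models in which the inferential goal is attainable at all.

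The second strand gives topological criteria for testability. \citet{dp} relate consistent testing to the separation of the hypotheses by countable unions of closed sets, using a category argument for necessity. \citet{boeken} obtain criteria of this type for tests with open decision regions. They deduce that conditional independence cannot be tested consistently by such tests without regularity conditions, and they give sufficient conditions. These are the closest predecessors of our work, and our Lemma~\ref{lem:ci} is an analogue of their criteria for confidence intervals. Our contribution is to identify the necessary and sufficient regularity condition, as a property of a single regression problem, for all measurable tests. We also borrow the notion of piecewise continuity from descriptive set theory \citep{jr}, and the construction of confidence balls from estimates of a squared norm from \citet{rv}.

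Section~\ref{sec:framework} sets out the models and defines certification. Section~\ref{sec:tests} presents a test and the characterizations. Section~\ref{sec:examples} gives examples, Section~\ref{sec:app} applies the theory to the CATE variance, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{Framework and Identification}\label{sec:framework}

\subsection{Setup}

The data are $n$ independent copies of $O=(Y,D,X)$, where $D\in\{0,1\}$, $X\in\mathbb R^p$ and $Y=DY(1)+(1-D)Y(0)$. Write $e(x)=P(D=1\mid X=x)$ and $\mu_d(x)=\E[Y\mid D=d,X=x]$. Fix a constant $\xi\in(0,1/5]$. The following assumptions are maintained in every result.

\begin{assumption}[Unconfoundedness]
$D\perp (Y(1),Y(0))\mid X$.
\end{assumption}

\begin{assumption}[Overlap]
$\xi\le e(X)\le 1-\xi$ almost surely.
\end{assumption}

\begin{assumption}
$Y\in[0,1]$, and $X$ is not almost surely constant.
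\end{assumption}

The CATE is then identified as $\tau=\mu_1-\mu_0$. Let $\cP$ be the set of all laws of $O$ allowed by these assumptions. If $h$ is a function of $m$ observations, $P[h]$ denotes its expectation under $m$ independent draws from $P$. We write $\|\cdot\|_P$ for the $L_2$ norm under the covariate marginal of $P$. Procedures are measurable and may be randomized.

\subsection{The Target Parameter and Hypotheses}

With $\theta(P)=\Var(\tau(X))$, we test
\[
H_0:\theta=0\qquad\text{against}\qquad H_1:\theta>0 .
\]
Fix $\alpha\in(0,1)$ and two models $\cP_0\subseteq\cP_1$. A sequence of tests $\phi_n$ is \emph{valid on $\cP_0$} if $\limsup_n P[\phi_n]\le\alpha$ for every null law $P\in\cP_0$. It is \emph{uniformly valid} if this holds with the supremum over these null laws inside the limit. It is \emph{consistent on $\cP_1$} if $P[\phi_n]\to1$ for every alternative $P\in\cP_1$. The leading case is $\cP_0=\cP_1$. A larger $\cP_1$ asks the test to keep its power when the model is wrong.

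A parameter $T$ has a \emph{shrinking interval} on $(\cP_0,\cP_1)$ if there are intervals $I_n$ with $\liminf_nP(T(P)\in I_n)\ge1-\alpha$ for each $P\in\cP_0$, whose endpoints converge in probability to $T(P)$ for each $P\in\cP_1$. It has a \emph{Wald statistic} if there are $\tilde T_n$ and $\widehat{SE}_n>0$ such that
\[
\frac{\tilde T_n-T(P)}{\widehat{SE}_n}\xrightarrow{d}\mathcal N(0,1)\ \text{ on }\cP_0,
\qquad
\tilde T_n\xrightarrow{p}T(P),\quad \widehat{SE}_n\xrightarrow{p}0\ \text{ on }\cP_1 .
\]

\subsection{Nuisance Models and Certification}

A \emph{regression law} $Q$ is the law of a pair $(X,W)$ with $W\in[0,1]$. Its covariate marginal is $\nu_Q$ and its regression function is $f_Q(x)=\E_Q[W\mid X=x]$. Each $P\in\cP$ determines two regression laws:
\begin{enumerate}
\item its \emph{design}, the law of $(X,D)$, for which $f_Q=e$;
\item its \emph{control law}, the law of $(X,Y)$ given $D=0$, for which $f_Q=\mu_0$.
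\end{enumerate}
For a set $\cQ$ of designs, $\cP(\cQ)$ consists of all $P\in\cP$ with design in $\cQ$. The outcomes are then unrestricted. For a set $\cQ$ of control laws, $\cP(\cQ)$ consists of all $P\in\cP$ with control law in $\cQ$. The propensity score and the treated outcomes are then unrestricted.

\begin{definition}[Certification]
A pair $\cQ_0\subseteq\cQ_1$ of sets of regression laws is certifiable if there are an estimator $\hat f_n$ and a radius $R_n\ge0$, computed from $n$ draws of $(X,W)$, such that
\begin{align*}
Q\big(\|\hat f_n-f_Q\|_Q\le R_n\big)&\to1&&\text{for every }Q\in\cQ_0,\\
R_n+\|\hat f_n-f_Q\|_Q&\xrightarrow{p}0&&\text{for every }Q\in\cQ_1 .
\end{align*}
We call $(\hat f_n,R_n)$ a certificate. The pair is uniformly certifiable if the first limit can be made uniform over $\cQ_0$. A single set $\cQ$ is certifiable if $(\cQ,\cQ)$ is.
\end{definition}

Consistency of $\hat f_n$ is never the obstacle. Let $\Pi_k$ be the partition of $\mathbb R^p$ into the dyadic cubes of side $2^{-k}$ in $[-k,k)^p$ and one remaining cell. The estimator that averages $W$ within cells satisfies the standard bound
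\begin{equation}\label{eq:hist}
\E\|\hat f_n-f_Q\|_Q^2\le\big\|f_Q-\E_Q[f_Q\mid\Pi_k]\big\|_Q^2+C|\Pi_k|/n
\end{equation}
for an absolute constant $C$ \citep[Chapter 4]{gyorfi}. Let $k\to\infty$ with $|\Pi_k|/n\to0$. By martingale convergence, this \emph{histogram learner} is consistent under every $Q$. The content of the definition lies in the radius, which any rate assumption supplies.

\begin{proposition}[Any Rate Gives a Certificate]\label{prp:rate}
Suppose that some estimator has error $O_P(r_n)$ in $\|\cdot\|_Q$ for every $Q\in\cQ_0$, where $r_n\to0$ is positive, deterministic and does not depend on $Q$. Then $(\cQ_0,\cQ_1)$ is certifiable for every $\cQ_1\supseteq\cQ_0$.
\end{proposition}

The proof is in the Appendix.

\section{Tests for Heterogeneous Treatment Effects}\label{sec:tests}

We first build a test from a certificate. We then show that every valid and consistent test implies the existence of one.

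\subsection{The Certified Moment Test}

For fixed functions $\hat e,\hat\mu_0$ and a constant $c$, the doubly robust form of the moment of \citet{rmn} satisfies
\begin{equation}\label{eq:moment}
\E\big[(D-\hat e)(Y-cD-\hat\mu_0)\mid X\big]=e(1-\hat e)(\tau-c)+(e-\hat e)(\mu_0-\hat\mu_0).
\end{equation}
Let $\cA=\{A_1,A_2,\dots\}$ be the countable algebra $\bigcup_k\sigma(\Pi_k)$, which generates the Borel sets. Algorithm~\ref{alg} integrates \eqref{eq:moment} over these sets, in the manner of \citet{bierens}, and compares the result with a bound on the bias.

\begin{algorithm}[ht]
\caption{Certified Moment Test}\label{alg}
\begin{algorithmic}[1]
\State Split the sample into a training half of size $\lfloor n/2\rfloor$ and an evaluation half. Let $\mathbb P_n$ denote the average over the evaluation half.
\State On the training half, compute $[0,1]$-valued estimators $\hat e,\hat\mu_0$ and a bias bound $B_n\ge0$.
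\State Compute
\[
U_n=\min_{|c|\le1}\sum_{i\ge1}2^{-i}\Big|\mathbb P_n\big[(D-\hat e(X))(Y-cD-\hat\mu_0(X))1_{A_i}(X)\big]\Big| .
\]
\State Reject $H_0$ if $U_n>B_n+n^{-1/4}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Level and Consistency]\label{prp:alg}
Under $H_0$, Algorithm~\ref{alg} rejects with probability at most
\[
P\big(\|\hat e-e\|_P\,\|\hat\mu_0-\mu_0\|_P>B_n\big)+3n^{-1/4}.
\]
Under $H_1$, it rejects with probability tending to one if $B_n+\|\hat e-e\|_P\xrightarrow{p}0$.
\end{proposition}

The proof is in the Appendix. The test is conservative. Its role is to establish existence, and we make no claim about its local power.

\subsection{Certification Is Necessary and Sufficient}

Below, the \emph{average effect} means $\E[\tau(X)]$ when the design is modeled and $\E[\tau(X)\mid D=1]$ when the control law is modeled.

\begin{theorem}[Characterization of Testability]\label{thm:main}
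Let $\cQ_0\subseteq\cQ_1$ be arbitrary sets of designs, or arbitrary sets of control laws, and let $\cP_i=\cP(\cQ_i)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some test of $\theta=0$ is valid on $\cP_0$ and consistent on $\cP_1$.
\item[(b)] The average effect has a shrinking interval on $(\cP_0,\cP_1)$.
\item[(c)] The average effect has a Wald statistic on $(\cP_0,\cP_1)$.
\item[(d)] The pair $(\cQ_0,\cQ_1)$ is certifiable.
\end{enumerate}
For sets of designs, these are also equivalent to:
\begin{enumerate}
\item[(e)] Some test of $Y\perp D\mid X$ is valid on $\cP_0$ and consistent on $\cP_1$.
\end{enumerate}
In either case, the test in (a) can be chosen uniformly valid if and only if the pair is uniformly certifiable.
\end{theorem}

The proof is in the Appendix.

To see the mechanism, suppose that propensity scores $e_j$ oscillate ever more finely around $e$, with local variance $v(x)$. Let the treatment have no effect, and let the outcome regression be $m+\epsilon g e_j$ for a step function $m$ and a sign function $g$. At each fixed sample size, these null laws become indistinguishable from a law with propensity score $e$ and
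\begin{equation}\label{eq:spurious}
\tau(x)=\frac{\epsilon\,g(x)\,v(x)}{e(x)(1-e(x))}.
\end{equation}
This is a fixed alternative, however small $\epsilon$ is. The category argument provides $m$ and $\epsilon$ for which the test controls its errors at all these null laws from one common sample size onward. Consistency then forces $v=0$.

Double robustness asks for validity when either nuisance model is correct, without knowledge of which.

\begin{corollary}[Doubly Robust Tests]\label{cor:dr}
Let $\mathcal G$ be any set of designs and $\mathcal H$ any set of control laws. A test of $\theta=0$ that is valid on $\cP(\mathcal G)\cup\cP(\mathcal H)$ and consistent on all of $\cP$ exists if and only if both $(\mathcal G,\text{all designs})$ and $(\mathcal H,\text{all control laws})$ are certifiable. It suffices that $e$ be estimable at some deterministic rate on $\mathcal G$, and $\mu_0$ at some deterministic rate on $\mathcal H$.
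\end{corollary}

\begin{remark}
The obstruction lies at the boundary $\theta=0$. For each fixed $\delta>0$, rejecting when a consistent estimator of $\theta$ exceeds $\delta$ is valid on $\cP$ and consistent against $\theta>\delta$. Certification is what allows a single test to detect every $\theta>0$.
\end{remark}

\subsection{Which Classes Are Certifiable?}

Fix a nondegenerate covariate law $\nu$, and write $\wto$ for weak convergence in $L_2(\nu)$. Identify a function $f$ with the law under which $X\sim\nu$ and $W\mid X\sim\mathrm{Bernoulli}(f(X))$. Let $\cF_{\rm all}$ contain all measurable functions into $[\xi,1-\xi]$ in the case of designs, or into $[0,1]$ in the case of binary control outcomes.

\begin{theorem}[Certifiable Classes]\label{thm:classes}
Let $\cF_0\subseteq\cF_1\subseteq\cF_{\rm all}$.
\begin{enumerate}
\item[(i)] The pair $(\cF_0,\cF_1)$ is certifiable if and only if $\cF_0$ is a countable union of sets $\cC_k$, each of which satisfies
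\begin{equation}\label{eq:kadec}
f_j\in\cC_k,\quad f\in\cF_1,\quad f_j\wto f\qquad\Longrightarrow\qquad\|f_j-f\|_{L_2(\nu)}\to0 .
\end{equation}
\item[(ii)] The pair $(\cF_0,\cF_{\rm all})$ is certifiable if and only if $\cF_0$ is a countable union of totally bounded subsets of $L_2(\nu)$. This holds if and only if some estimator has error $O_P(r_n)$ at every $f\in\cF_0$, for one deterministic sequence $r_n\to0$.
\item[(iii)] A class that is closed and convex in $L_2(\nu)$ is certifiable if and only if it is compact. It is then uniformly certifiable.
\end{enumerate}
\end{theorem}

The proof is in the Appendix.

Together with Theorem~\ref{thm:main}, part (ii) explains the role of rate assumptions. With a fixed covariate law and unrestricted outcomes, a propensity model supports a valid test that is consistent against all alternatives exactly when the propensity score can be learned at some rate in that model.

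\subsection{Restrictions on Both Nuisance Functions}

When both nuisance functions are restricted, neither has to be certifiable, because their invisible variations may be unable to align. For convex classes this possibility can be described exactly.

\begin{theorem}[Two Convex Classes]\label{thm:pair}
Fix $\nu$. Let $\mathcal E$ and $\mathcal M$ be nonempty closed convex subsets of $L_2(\nu)$ whose members take values in $[\xi,1-\xi]$ and $[0,1]$, respectively. Let $\cP_1$ contain all laws in $\cP$ with $X\sim\nu$, and let $\cP_0$ contain those with $e\in\mathcal E$ and $\mu_0\in\mathcal M$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some test of $\theta=0$ is valid on $\cP_0$ and consistent on $\cP_1$.
\item[(b)] Some test of $\theta=0$ is uniformly valid on $\cP_0$ and consistent on $\cP_1$.
\item[(c)] Whenever $e_j\wto e$ in $\mathcal E$ and $a_j\wto a$ in $\mathcal M$, we have $e_ja_j\wto ea$.
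\end{enumerate}
Condition (c) holds if either class is compact. If one class contains the other, it holds only if the smaller class is compact.
\end{theorem}

The proof is in the Appendix.

\section{Examples}\label{sec:examples}

By Theorem~\ref{thm:main}, each statement in the next proposition decides whether homogeneity can be tested, and whether the ATE has a shrinking interval, when the outcomes are unrestricted.

\begin{proposition}[Five Propensity Classes]\label{prp:examples}
Consider functions with values in $[1/4,3/4]$. Let $\nu$ be uniform on $[0,1]$, except in (iii).
\begin{enumerate}
\item[(i)] The class of all H\"older functions, with unknown positive exponent and unknown constant, is certifiable.
\item[(ii)] The class $\mathbb C$ of all continuous functions is not certifiable.
\item[(iii)] If $\nu$ is standard normal, the class of all infinitely differentiable functions is not certifiable.
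\item[(iv)] The class of all measurable functions into $\{1/4,3/4\}$ is uniformly certifiable, although it cannot be learned at any deterministic rate.
\item[(v)] The class of all measurable functions into $\{1/4,1/2,3/4\}$ is not certifiable.
\end{enumerate}
\end{proposition}

Parts (iv) and (v) describe a stratified experiment whose assignment probabilities are known but whose strata are not. With two probabilities, $\E[e(X)^2]$ can be read off the treated fraction. With three, a region that appears to have probability $1/2$ may be a fine mixture of the other two.

The failure under continuity is not confined to exceptional null laws, and it does not rely on complicated alternatives. For $(e,a)\in\mathbb C^2$, let $N(e,a)$ be the law with $X$ uniform on $[0,1]$, propensity score $e$, binary outcome and $\mu_0=\mu_1=a$.

\begin{proposition}[Generic Failure Under Continuity]\label{prp:generic}
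Suppose $\phi_n$ is consistent against every law in $\cP$ with $X$ uniform on $[0,1]$, binary outcome, polynomial $e$ and $\mu_0$, and $\tau(x)=bx$ for some $b>0$. Then
\[
\limsup_{n\to\infty}N(e,a)[\phi_n]=1
\]
for all $(e,a)$ in a dense $G_\delta$ subset of $\mathbb C^2$ under the supremum norm.
\end{proposition}

Both propositions are proved in the Appendix.

\section{Application to the CATE Variance}\label{sec:app}

The remaining conclusion of \citet{yu} is that $\theta$ has a Wald statistic. We say that the CATE is certifiable on $\cP_0$ if there are $\hat\tau_n$ and $R_n$, computed from the full sample, such that $R_n\xrightarrow{p}0$ and $P(\|\hat\tau_n-\tau\|_P\le R_n)\to1$ for every $P\in\cP_0$.

\begin{theorem}[Inference on the CATE Variance]\label{thm:theta}
Let $\cP_0\subseteq\cP$ be any model whose set of designs is certifiable, such as a model with a known propensity score. With $\cP_1=\cP_0$, the following are equivalent: (a) $\theta$ has a Wald statistic; (b) $\theta$ has a shrinking interval; (c) the CATE is certifiable.
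\end{theorem}

\begin{corollary}[Testing Without Intervals]\label{cor:rct}
Consider the experiments with $X$ uniform on $[0,1]$, $e=1/2$, binary outcome, $\mu_0=1/2$ and $\mu_1\in\mathbb C$. In this model there is a uniformly valid and consistent test of $\theta=0$. However, $\theta$ has no Wald statistic and no shrinking interval at any confidence level.
\end{corollary}

The proofs are in the Appendix. The two results separate the conclusions of \citet{yu}. Level and consistency can be obtained with no condition on the CATE. A Wald statistic for $\theta$ requires a vanishing error bound for the entire CATE, however the sample is split.

\section{Conclusion}\label{sec:conclusion}

Under unconfoundedness, overlap and bounded outcomes, and with one nuisance function unrestricted, homogeneity can be tested validly and consistently exactly when the error in the other nuisance function can be certified. The same condition governs confidence intervals for the corresponding average effect. Consistency of a learner is too weak, and a convergence rate is sufficient but not always necessary.

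For joint restrictions on both nuisance functions, our characterizations cover the doubly robust union model and, with a fixed covariate law, products of closed convex classes. In both cases consistency is required against all alternatives. We have not obtained a comparable description for general joint restrictions.

\appendix
\renewcommand{\thelemma}{A\arabic{lemma}}
\numberwithin{equation}{section}

\section{Appendix: Proofs}

Estimators are clipped to the known range of their targets, which cannot increase their errors. The training half, the evaluation half and $\mathbb P_n$ are as in Algorithm~\ref{alg}. Expectations involving fitted functions are conditional on the training half. A \emph{step function} of $x$ is one that is constant on the cells of some $\Pi_k$.

\subsection{Preliminary Lemmas}

A \emph{probe} is a measurable $[0,1]$-valued function of finitely many observations. For a countable family $\cK$ of probes, write $P_j\to_\cK P$ if $P_j[h]\to P[h]$ for all $h\in\cK$. A parameter $T$ is \emph{piecewise continuous} on $(\cP_0,\cP_1)$ if there are such a family and countably many pieces $\cC_k$ with union $\cP_0$ such that, for each $k$,
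\[
P_j\in\cC_k,\quad P\in\cP_1,\quad P_j\to_\cK P\qquad\Longrightarrow\qquad T(P_j)\to T(P).
\]
This definition and the next lemma apply on any sample space, and in particular to regression laws.

\begin{lemma}\label{lem:ci}
Let $T$ be bounded, and let $T_n$ be any estimator that is consistent on $\cP_1$. The following are equivalent on $(\cP_0,\cP_1)$.
\begin{enumerate}
\item[(i)] $T$ has a shrinking interval.
\item[(ii)] $T$ is piecewise continuous.
\item[(iii)] There are statistics $S_n>0$ with $S_n\xrightarrow{p}0$ on $\cP_1$ and $P(|T_n-T(P)|\le S_n)\to1$ on $\cP_0$.
\item[(iv)] $T$ has a Wald statistic.
\end{enumerate}
If (ii) holds with one piece, the coverage in (iii) can be made to tend to one uniformly on $\cP_0$.
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). Put $c=(1-\alpha)/2$ and
\[
\cC_k=\{P\in\cP_0:\ P(T(P)\in I_n)\ge c\text{ for all }n\ge k\}.
\]
These sets cover $\cP_0$. As probes, take the conditional probabilities of $\{I_n\subset(a,b)\}$ given the sample, for all $n$ and all rational $a<b$. Let $P_j\in\cC_k$ and $P_j\to_\cK P\in\cP_1$, and fix rationals $a<T(P)<b$. For some $n\ge k$ we have $P(I_n\subset(a,b))>1-c$. The same inequality holds under $P_j$ for large $j$. The events $\{I_n\subset(a,b)\}$ and $\{T(P_j)\in I_n\}$ then intersect, so $T(P_j)\in(a,b)$.

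(ii)$\Rightarrow$(iii). Finite unions of pieces retain the defining property, so we may take the $\cC_k$ increasing. List the probes as $h_1,h_2,\dots$, where $h_i$ uses $m_i$ observations. Let $\hat h_i$ be the average of $h_i$ over $\lfloor n/m_i\rfloor$ disjoint blocks of the sample, or zero if $n<m_i$. Define
\[
d_n(P')=\sum_i2^{-i}|\hat h_i-P'[h_i]|,\qquad b_n=\sum_i2^{-i}\big(1\vee\lfloor n/m_i\rfloor\big)^{-1/2}.
\]
Then $\E_Pd_n(P)\le b_n\to0$. By Markov's inequality, the set $\mathcal B_n=\{P':d_n(P')<\sqrt{b_n}\}$ contains the true law with probability at least $1-\sqrt{b_n}$. With $\sup\emptyset=0$, put
\[
S_{n,k}=\sup\{|T(P')-T_n|:P'\in\mathcal B_n\cap\cC_k\},\qquad S_n=\frac1n+\inf_{k\ge1}\max(S_{n,k},1/k).
\]
Each $S_{n,k}$ is a supremum of lower semicontinuous functions of $(T_n,\hat h_1,\hat h_2,\dots)$. It is therefore measurable, whatever the set $\cC_k$.

Let $P\in\cP_1$. On the event $P\in\mathcal B_n$, every $P'\in\mathcal B_n$ satisfies $\sum_i2^{-i}|P'[h_i]-P[h_i]|<2\sqrt{b_n}$. Piecewise continuity then gives $S_{n,k}\le|T_n-T(P)|+o(1)$ for each fixed $k$. Hence $S_n\xrightarrow{p}0$.

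Now let $P\in\cC_l$. On the event $P\in\mathcal B_n$ we have $S_{n,k}\ge|T_n-T(P)|$ for all $k\ge l$, so
\[
S_n\ge\min\{|T_n-T(P)|,\,1/l\}.
\]
Since $T_n$ is consistent, the coverage tends to one. If there is only one piece, use $S_n=1/n+S_{n,1}$ instead. Its coverage is at least $1-\sqrt{b_n}$ throughout $\cP_0$.

(iii)$\Rightarrow$(iv). Take $\widehat{SE}_n=\sqrt{S_n}$ and $\tilde T_n=T_n+\sqrt{S_n}\,Z$, where $Z$ is an independent standard normal variable.

(iv)$\Rightarrow$(i). Use $\tilde T_n\pm z_{1-\alpha/2}\widehat{SE}_n$.
\end{proof}

\begin{lemma}\label{lem:q}
A pair $(\cQ_0,\cQ_1)$ is certifiable if and only if $q(Q)=\int f_Q^2\,d\nu_Q$ is piecewise continuous on it. If one piece suffices, the pair is uniformly certifiable.
\end{lemma}

\begin{proof}
For a learner $\hat f$ fitted on the training half, put $\hat L=\mathbb P_n[2W\hat f(X)-\hat f(X)^2]$. Its conditional mean is $q(Q)-\|\hat f-f_Q\|_Q^2$. By Chebyshev's inequality,
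\begin{equation}\label{eq:holdout}
\Big|\,\|\hat f-f_Q\|_Q^2-\big(q(Q)-\hat L\big)\Big|\le n^{-1/4}
\end{equation}
with probability at least $1-2n^{-1/2}$, for every $Q$. Thus $\hat L$ is consistent for $q$ whenever $\hat f$ is consistent.

If $q$ is piecewise continuous, take the histogram learner and apply Lemma~\ref{lem:ci} with $T_n=\hat L$. Then $R_n=(S_n+n^{-1/4})^{1/2}$ gives a certificate, with uniform coverage if there is one piece. Conversely, compute a certificate $(\hat f,R)$ on the training half. Then $[\hat L-n^{-1/4},\,\hat L+R^2+n^{-1/4}]$ is a shrinking interval for $q$, and Lemma~\ref{lem:ci} gives piecewise continuity.
\end{proof}

\begin{lemma}\label{lem:v}
Let $Q_j$ and $Q$ have marginals $\nu_j,\nu$ and regression functions $f_j,f$. Suppose that $\nu_j(A)\to\nu(A)$ and $\int_Af_j\,d\nu_j\to\int_Af\,d\nu$ for all $A\in\cA$, but that $q(Q_j)\not\to q(Q)$. Then there is a function $v$ with $0\le v\le f(1-f)$ and $\int v\,d\nu>0$ such that, along a subsequence,
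\[
\int_Af_j^2\,d\nu_j\to\int_A(f^2+v)\,d\nu\qquad\text{for all }A\in\cA .
\]
\end{lemma}

\begin{proof}
Choose a subsequence along which $q(Q_j)$ stays away from $q(Q)$ and $\lambda(A)=\lim_j\int_Af_j^2\,d\nu_j$ exists for every $A$ in the countable algebra $\cA$. The set function $\lambda$ is finitely additive, and $0\le\lambda(A)\le\int_Af\,d\nu$. It is therefore countably additive on $\cA$. It extends to a Borel measure with a $\nu$-density $w\le f$.

By Cauchy--Schwarz, $\lambda(A)\nu(A)\ge(\int_Af\,d\nu)^2$. Hence $\E_\nu[w\mid\Pi_k]\ge\E_\nu[f\mid\Pi_k]^2$ for every $k$, and martingale convergence gives $w\ge f^2$. Put $v=w-f^2$. Its integral is $\lim_jq(Q_j)-q(Q)$, which is not zero.
\end{proof}

\subsection{Proofs of Propositions \ref{prp:rate} and \ref{prp:alg}}

\begin{proof}[Proof of Proposition \ref{prp:rate}]
Fit the given estimator and the histogram learner on the training half, and keep the one with the larger $\hat L$. By \eqref{eq:holdout}, with probability tending to one, its squared error exceeds the smaller of the two squared errors by at most $2n^{-1/4}$. It is therefore consistent under every law. Since $r_n^2=o(r_n)$, the radius $(r_{\lfloor n/2\rfloor}+2n^{-1/4})^{1/2}$ has coverage tending to one on $\cQ_0$.
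\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:alg}]
Let $\bar U_n$ be $U_n$ with $\mathbb P_n$ replaced by the conditional expectation. Then
\[
|U_n-\bar U_n|\le\sum_i2^{-i}\Big\{\big|(\mathbb P_n-\E)[(D-\hat e)(Y-\hat\mu_0)1_{A_i}]\big|+\big|(\mathbb P_n-\E)[(D-\hat e)D1_{A_i}]\big|\Big\}.
\]
The integrands are bounded by one, so the right side has mean at most $2\sqrt{2/n}$. It exceeds $n^{-1/4}$ with probability at most $3n^{-1/4}$.

Under $H_0$, take $c=\tau$ in \eqref{eq:moment}. Cauchy--Schwarz gives $\bar U_n\le\|\hat e-e\|_P\|\hat\mu_0-\mu_0\|_P$, which proves the first claim. If $\hat e$ is consistent, \eqref{eq:moment} gives
\[
\bar U_n\xrightarrow{p}\min_{|c|\le1}\sum_i2^{-i}\big|\E[e(1-e)(\tau-c)1_{A_i}]\big| .
\]
The minimum is attained. It is zero only if $\tau$ is almost surely constant, because $\cA$ generates the Borel sets. This proves the second claim.
\end{proof}

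\subsection{Proof of Theorem \ref{thm:main}}

Statements (b) and (c) are equivalent by Lemma~\ref{lem:ci}, since each supplies a consistent estimator.

\paragraph{Sufficiency of (d).} Compute the certificate, with radius $R$, on the training half. Estimate the other nuisance function by the histogram learner.

For control laws, the certificate is computed from the untreated units. Their number tends to infinity in probability, uniformly over $\cP$, and given that number they are independent draws from $Q$. Overlap gives $\|\cdot\|_P\le\xi^{-1/2}\|\cdot\|_Q$.

In both cases each nuisance error is at most one. Proposition~\ref{prp:alg} with $B_n=R/\sqrt\xi$ therefore proves (a). It gives uniform validity if the certificate is uniform.

For (b) in the design case, put $\hat\psi=Y\{D/\hat e-(1-D)/(1-\hat e)\}$. Then
\begin{equation}\label{eq:ipw}
|\hat\psi|\le1/\xi,\qquad\big|\E[\hat\psi\mid X]-\tau(X)\big|\le2|\hat e(X)-e(X)|/\xi .
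\end{equation}
Center the interval at $\mathbb P_n\hat\psi$. In the control case, center it at the average of $Y-\hat\mu_0(X)$ over the treated evaluation units, whose bias is at most $\|\hat\mu_0-\mu_0\|_Q/\xi$. In both cases the half-width $2R/\xi+n^{-1/4}$ gives a shrinking interval.

For (e), list as $E_1,E_2,\dots$ the sets $A\times B$ with $A\in\cA$ and $B$ a half-open dyadic interval. Reject when
\[
\sum_i2^{-i}\big|\mathbb P_n[(D-\hat e)1_{E_i}(X,Y)]\big|>R+n^{-1/4}.
\]
The sampling error is $O_P(n^{-1/2})$, as in Proposition~\ref{prp:alg}. Under conditional independence, each population moment is at most $\|\hat e-e\|_P$ in absolute value. Otherwise $\E[D\mid X,Y]$ differs from $e(X)$, and some moment has a nonzero limit.

\paragraph{Necessity of (d).} Let $\phi_n$ be the test in (a) or (e). Under (b), let it be the test that rejects when $0\notin I_n$. Averaging over any randomization, we regard $\phi_n$ as a $[0,1]$-valued function of the sample. Fix $\gamma\in(\alpha,1)$. By Lemma~\ref{lem:q}, it is enough to prove that $q$ is piecewise continuous.

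\emph{Step 1 (null laws).} For $Q\in\cQ_1$ and measurable $a:\mathbb R^p\to[1/4,3/4]$, define $N(Q,a)$ as follows.

If $Q$ is a design, draw $(X,D)\sim Q$ and then $Y\sim\mathrm{Bernoulli}(a(X))$.

If $Q$ is a control law, put $\kappa=(1+\int a\,d\nu_Q)^{-1}$ and
\[
\Pr(D=0,\,(X,Y)\in\cdot\,)=\kappa\,Q(\cdot),\qquad\Pr(D=1,\,X\in dx)=\kappa\,a(x)\,\nu_Q(dx).
\]
Give the treated units $\mathrm{Bernoulli}(f_Q(X))$ outcomes. The propensity score is $a/(1+a)\in[1/5,3/7]$, so overlap holds.

In both cases $N(Q,a)\in\cP(\{Q\})$ and $\tau\equiv0$. In the design case we also have $Y\perp D\mid X$. Hence $\limsup_nN(Q,a)[\phi_n]\le\alpha$ for every $Q\in\cQ_0$ and every $a$.

\emph{Step 2 (the pieces).} Fix $Q\in\cQ_0$. The functions $a$ form a complete metric space under the $L_1(\nu_Q)$ distance, and $a\mapsto N(Q,a)$ is continuous in total variation. The sets
\[
F_k=\{a:\ N(Q,a)[\phi_n]\le\gamma\text{ for all }n\ge k\}
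\]
are thus closed, and by Step 1 they cover the space. By the Baire category theorem, some $F_k$ has nonempty interior.

Rational step functions with values in $(1/4,3/4)$ are dense in this space. So there are such a function $m$ and a rational $\epsilon>0$, with $1/4\le m-\epsilon$ and $m+\epsilon\le3/4$, for which
\begin{equation}\label{eq:piece}
N(Q,a)[\phi_n]\le\gamma\qquad\text{whenever }n\ge k\text{ and }\sup_x|a(x)-m(x)|\le\epsilon .
\end{equation}
For each such triple, let $\cC(k,m,\epsilon)$ be the set of $Q\in\cQ_0$ that satisfy \eqref{eq:piece}. There are countably many of these pieces, and they cover $\cQ_0$. If the test is uniformly valid, then $\cQ_0=\cC(k,1/2,1/4)$ for some $k$, so one piece suffices.

\emph{Step 3 (the probes).} The tests need not be continuous and the laws need not be mutually absolutely continuous, so the probes must be adapted to the tests.

Define a reference law $\Lambda_Q$ for $O$. For a design, let $X\sim\nu_Q$, with $D$ and $Y$ independent fair coins. For a control law, draw $(X,W)\sim Q$ and a fair coin $D$. Set $Y=W$ if $D=0$, and let $Y$ be another fair coin if $D=1$. In both cases $N(Q,a)\le4\Lambda_Q$ as measures.

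Call $\{X\in A,\,D=d,\,Y\in B\}$ a \emph{cell} when $A\in\cA$ and $B$ is a half-open dyadic interval. Let $\mathcal S_n$ be the set of $[0,1]$-valued finite rational combinations of indicators of products of $n$ cells. This set is countable. Under any law of $n$ observations, it is $L_1$-dense among the measurable $[0,1]$-valued functions.

For $s\in\mathcal S_n$, integrating out the coins shows that $\Lambda_Q[|\phi_n-s|]=Q[h_{n,s}]$ for a probe $h_{n,s}$ that does not depend on $Q$. Let $\cK$ consist of all the $h_{n,s}$, together with all the functions $1_A(X)$, $W1_A(X)$ and $1_A(X)1_B(W)$.

Suppose that $Q_j\to_\cK Q$, that $P_j\le4\Lambda_{Q_j}$ and $P\le4\Lambda_Q$, and that $P_j(E)\to P(E)$ for every cell $E$. We claim that
\begin{equation}\label{eq:transfer}
P_j[\phi_n]\to P[\phi_n]\qquad\text{for each fixed }n .
\end{equation}
Indeed, for $s\in\mathcal S_n$,
\[
|P_j[\phi_n]-P[\phi_n]|\le|P_j[s]-P[s]|+4^n\big(Q_j[h_{n,s}]+Q[h_{n,s}]\big).
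\]
The first term tends to zero, because $P[s]$ is a polynomial in finitely many cell probabilities. The second tends to $2\cdot4^n\Lambda_Q[|\phi_n-s|]$, which can be made arbitrarily small by the choice of $s$.

\emph{Step 4 (an undetected alternative).} Suppose that $Q_j\in\cC(k,m,\epsilon)$ and $Q_j\to_\cK Q\in\cQ_1$, but that $q(Q_j)\not\to q(Q)$. Pass to the subsequence of Lemma~\ref{lem:v} and use its notation.

Choose a step function $g$ with values $\pm1$ as follows. Under (b) or (e), take $g\equiv1$. Under (a), let $g$ take both signs with positive $\nu$-probability. This is possible because a law that gives every set in $\cA$ probability zero or one is a point mass. Put
\[
a_j=m+\epsilon gf_j,\qquad a=m+\epsilon gf,\qquad P_j=N(Q_j,a_j).
\]
Since $m$ and $g$ are step functions, for all $A\in\cA$,
\begin{equation}\label{eq:limits}
\int_Aa_j\,d\nu_j\to\int_Aa\,d\nu,\qquad\int_Aa_jf_j\,d\nu_j\to\int_A(af+\epsilon gv)\,d\nu .
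\end{equation}

In the design case, let $P$ have design $Q$ and binary outcomes with
\[
\mu_1=m+\epsilon g\Big(f+\frac vf\Big),\qquad\mu_0=m+\epsilon g\Big(f-\frac v{1-f}\Big).
\]
Both brackets lie in $[0,1]$ because $0\le v\le f(1-f)$, so $\mu_0$ and $\mu_1$ are valid probabilities. The CATE is \eqref{eq:spurious} with $e=f$.

In the control case, obtain $P$ from $N(Q,a)$ by changing the treated success probability to $f+\epsilon gv/a$. This lies in $[0,1]$ because $\epsilon\le1/4\le a$ and $v\le f(1-f)$. The CATE is $\epsilon gv/a$.

In both cases $P\in\cP_1$ and $P\le4\Lambda_Q$. By \eqref{eq:limits} and $Q_j\to_\cK Q$, every cell probability under $P_j$ converges to that under $P$. Now \eqref{eq:piece} and \eqref{eq:transfer} give
\[
P[\phi_n]\le\gamma<1\qquad\text{for all }n\ge k .
\]

On the other hand, $g\tau\ge0$ under $P$, and $\tau$ is not almost surely zero. Under (a), $g$ takes both signs, so $\tau$ cannot be constant and $\theta(P)>0$. Under (b) or (e), the average effect is positive and conditional independence fails. In every case $P[\phi_n]\to1$, a contradiction.

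Thus $q$ is piecewise continuous, with one piece if the test is uniformly valid. Lemma~\ref{lem:q} completes the proof. \qed

\begin{proof}[Proof of Corollary \ref{cor:dr}]
Necessity follows by applying Theorem~\ref{thm:main} to each model separately. For sufficiency, run Algorithm~\ref{alg} with both certified learners, and let $B_n$ be the larger of the two radii divided by $\sqrt\xi$. If either model holds, $B_n$ bounds the product of the errors with probability tending to one. Under every law in $\cP$, $B_n+\|\hat e-e\|_P\xrightarrow{p}0$. Proposition~\ref{prp:alg} therefore applies. The last statement follows from Proposition~\ref{prp:rate}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:classes}}

We use two facts here and in the later proofs.

\emph{Fact 1.} Suppose that $X\sim\nu$ under $P_j$ and $P$, that the other variables are binary, and that their joint conditional probabilities given $X$ converge weakly. Then $P_j[h]\to P[h]$ for every probe $h$. This is immediate for indicators of product sets. It extends to all $h$ by $L_1$ approximation, since the densities are bounded by one with respect to a fixed finite measure.

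\emph{Fact 2.} Suppose that a nonempty class $\cF=\bigcup_k\cC_k$ is complete in a metric whose convergence implies $L_2(\nu)$ convergence. By the Baire category theorem, the $L_2$ closure of some $\cC_k$ contains a nonempty open subset $U$ of $\cF$. Property \eqref{eq:kadec} and total boundedness both pass to $L_2$ closures. So if all the $\cC_k$ have one of these properties, then $U$ has it too.

\emph{Part (i).} If the pair is certifiable, take the pieces given by Lemma~\ref{lem:q}. Let $f_j\wto f\in\cF_1$ with all $f_j$ in one piece. By Fact 1 all probes converge, so $\int f_j^2\,d\nu\to\int f^2\,d\nu$. Together with weak convergence, this gives norm convergence. Conversely, convergence of the probes $W1_A(X)$, $A\in\cA$, implies weak convergence of these bounded functions. So \eqref{eq:kadec} makes $q$ piecewise continuous.

\emph{Part (ii).} The set $\cF_{\rm all}$ is weakly sequentially compact. With $\cF_1=\cF_{\rm all}$, property \eqref{eq:kadec} therefore says exactly that $\cC_k$ is totally bounded. This proves the first equivalence.

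A rate implies certifiability by Proposition~\ref{prp:rate}. Conversely, let $\cF_0=\bigcup_k\cC_k$ with each $\cC_k$ totally bounded. Let $r_{n,k}\le1$ be the supremum over $\cC_k$ of the root mean squared error of the histogram learner. The conditional expectations in \eqref{eq:hist} are contractions that converge pointwise to the identity, so they converge uniformly on $\cC_k$. Hence $r_{n,k}\to0$ for each $k$. The sequence $r_n=1/n+\sum_k2^{-k}r_{n,k}$ tends to zero and satisfies $r_{n,k}\le2^kr_n$, so it is a rate on all of $\cF_0$.

\emph{Part (iii).} A compact class satisfies \eqref{eq:kadec} with one piece, and so it is uniformly certifiable by Lemma~\ref{lem:q}. Conversely, let $\cF$ be nonempty, closed, convex and certifiable. By Fact 2, property \eqref{eq:kadec} holds on a relative ball around some $f^*\in\cF$. This ball contains $(1-t)f^*+t\cF$ for some $t\in(0,1)$. Any sequence in $\cF$ has a subsequence $f_j\wto f\in\cF$. Applying \eqref{eq:kadec} to $(1-t)f^*+tf_j$ shows that $f_j\to f$ in norm. Thus $\cF$ is compact. \qed

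\subsection{Proof of Theorem \ref{thm:pair}}

Clearly (b) implies (a).

\emph{(c)$\Rightarrow$(b).} Use the probes $D1_A(X)$, $DY1_A(X)$ and $(1-D)Y1_A(X)$ for $A\in\cA$. Let $P_j\in\cP_0$ be null laws with propensity scores $e_j$, control regressions $a_j$ and constant effects $c_j$. Suppose that $P_j\to_\cK P\in\cP_1$.

Both classes are weakly compact. Along a subsequence, $e_j\wto e$ in $\mathcal E$, $a_j\wto a$ in $\mathcal M$ and $c_j\to c$. By (c), under $P$,
\[
\E[D\mid X]=e,\qquad\E[DY\mid X]=e(a+c),\qquad\E[(1-D)Y\mid X]=(1-e)a .
\]
Hence $\theta(P)=0$. So $\theta$ is piecewise continuous, with one piece, on the pair formed by the null laws of $\cP_0$ and by $\cP_1$.

Let $T_n$ be the variance, over the evaluation half, of the difference between the histogram learners of $\mu_1$ and $\mu_0$. It is consistent for $\theta$ on $\cP$. With the uniform $S_n$ of Lemma~\ref{lem:ci}, the test that rejects when $T_n>S_n$ satisfies (b).

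\emph{(a)$\Rightarrow$(c).} If (c) fails, there are sequences $e_j\wto e$ in $\mathcal E$ and $a_j\wto a$ in $\mathcal M$ with $e_ja_j\wto ea+v$, where $v$ is not the zero function.

Consider the null laws with binary outcome and $\mu_1=\mu_0$, indexed by the complete space $\mathcal E\times\mathcal M$. Fix $\gamma\in(\alpha,1)$. As in Step 2 above, there are an integer $k$ and a relative ball around some $(e^*,a^*)$ on which the rejection probability is at most $\gamma$ for all $n\ge k$. For a small fixed $t>0$ and every $e'\in\mathcal E$, this ball contains the pairs
\[
\tilde e_j=(1-2t)e^*+te'+te_j,\qquad\tilde a_j=(1-t)a^*+ta_j .
\]
The corresponding conditional probabilities of $(D,Y)$ converge weakly. The limit is a law in $\cP_1$ with propensity score $\tilde e=(1-2t)e^*+te'+te$ and $\mathrm{Cov}(D,Y\mid X)=t^2v$. Its CATE is $t^2v/\{\tilde e(1-\tilde e)\}$.

By Fact 1, the power against this law is at most $\gamma$ for all $n\ge k$. Consistency forces its CATE to be constant, and the constant is not zero. Thus $v\ne0$ almost everywhere, and $\tilde e(1-\tilde e)$ is a scalar multiple of $v$ for every $e'\in\mathcal E$.

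Move $e'$ along a segment and take the quadratic coefficient. This shows that $u^2$ is a scalar multiple of $v$ for every $u\in\mathcal E-\mathcal E$. That set is convex, so $uu'$ is also a scalar multiple of $v$ for any two of its members. If $u$ is not the zero function, then $u\neq0$ almost everywhere, and $u'/u=uu'/u^2$ is constant. Hence $\mathcal E$ lies on a line. But then $e_j\to e$ in norm and $v=0$, a contradiction.

Finally, in a compact class weak convergence implies norm convergence, which gives (c). If one class contains the other, apply (c) with $e_j=a_j$ in the smaller class. Weak convergence there implies convergence of the norms, so the weakly compact smaller class is compact. \qed

\subsection{Proofs of Propositions \ref{prp:examples} and \ref{prp:generic}}

\begin{proof}[Proof of Proposition \ref{prp:examples}]
The class in (i) is a countable union of H\"older balls, each of which is totally bounded. Theorem~\ref{thm:classes} applies.

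For (ii), (iii) and (v), we use Theorem~\ref{thm:classes}(i) and Fact 2. It suffices to find, in every nonempty open set, a sequence that converges weakly but not in norm to a member of the class.

In (ii), use the supremum norm. Every nonempty open set contains some $f$ with values in $(1/4,3/4)$, together with all $f+\epsilon\sin(jx)$ for a small $\epsilon>0$.

In (iii), use the complete metric of locally uniform convergence of all derivatives. A nonempty open set contains all members of the class that agree with some given member on some interval $[-k,k]$. Choose such a member $f$ that equals $1/2$ on $[k+1,k+2]$. Take $f+b(x)\sin(jx)$, where $b$ is smooth, nonzero, supported in that interval and bounded by $1/4$.

In (v), use the $L_2$ norm. Take a member of the open set and replace it, on a short dyadic interval, by $1/2+\rho_j/4$, where $\rho_j$ is the $j$th Rademacher function. The weak limit equals $1/2$ on that interval and belongs to the class.

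In (iv), $f^2=f-3/16$. Hence $q(Q)=\E_Q[W]-3/16$ is continuous with one piece, and Lemma~\ref{lem:q} applies. The class is closed in $L_2$, and the sequences used for (v) show that none of its nonempty open subsets is totally bounded. By Fact 2 and Theorem~\ref{thm:classes}(ii), no deterministic rate exists.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:generic}]
The sets
\[
V_k=\{(e,a)\in\mathbb C^2:\ N(e,a)[\phi_n]>1-1/k\text{ for some }n\ge k\}
\]
are open, and the conclusion holds on their intersection. By the Baire category theorem, it suffices to show that each $V_k$ is dense.

Let $e$ and $a$ be polynomials with values in $(1/4,3/4)$ on $[0,1]$. Such pairs are dense in $\mathbb C^2$. For small $\epsilon>0$, put
\[
e_j=e+\epsilon\sin(jx),\qquad a_j=a+\epsilon\,x\,e(1-e)\sin(jx).
\]
With $b=\epsilon^2/2$, we have $e_j\wto e$, $a_j\wto a$ and $e_ja_j\wto ea+bx\,e(1-e)$. The weak limit of $N(e_j,a_j)$ thus has propensity score $e$ and
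\[
\mu_1=a+bx(1-e),\qquad\mu_0=a-bxe,\qquad\tau=bx .
\]
By assumption, the power against this law exceeds $1-1/k$ at some $n\ge k$. By Fact 1, $(e_j,a_j)\in V_k$ for large $j$. Since $\epsilon$ can be arbitrarily small, $V_k$ is dense.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:theta} and Corollary \ref{cor:rct}}

\begin{proof}[Proof of Theorem \ref{thm:theta}]
Lemma~\ref{lem:ci} shows that (a) and (b) are equivalent. On the training half, compute a certificate $(\hat e,R^e)$ for the design and any $[-1,1]$-valued estimator $\hat\tau$. With $\hat\psi$ as in \eqref{eq:ipw}, put
\[
\hat V=\mathbb P_n[2\hat\psi\hat\tau-\hat\tau^2]-(\mathbb P_n\hat\psi)^2,\qquad\Delta_n=8R^e/\xi^2+n^{-1/4}.
\]
We have the identity
\[
\|\hat\tau-\tau\|_P^2=\theta-\big\{\E[2\tau\hat\tau-\hat\tau^2]-(\E\tau)^2\big\}.
\]
By \eqref{eq:ipw}, replacing $\tau$ by $\hat\psi$ changes the two terms in braces by at most $4\|\hat e-e\|_P/\xi$ and $4\|\hat e-e\|_P/\xi^2$, respectively. The sampling errors are $O_P(n^{-1/2})$. Hence, with probability tending to one,
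\[
\big|\,\|\hat\tau-\tau\|_P^2-(\theta-\hat V)\big|\le\Delta_n,
\]
and $\Delta_n\xrightarrow{p}0$.

If (b) holds, let $\hat\tau$ be the difference of the two histogram learners. Then $\hat V$ is consistent for $\theta$. Lemma~\ref{lem:ci} with $T_n=\hat V$ provides $S_n$, and $(S_n+\Delta_n)^{1/2}$ is the radius required in (c). If (c) holds, compute the certificate $(\hat\tau,R)$ on the training half. Then $[\hat V-\Delta_n,\ \hat V+R^2+\Delta_n]$ is a shrinking interval for $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rct}]
Algorithm~\ref{alg} with $\hat e=1/2$ and $B_n=0$ is uniformly valid and consistent by Proposition~\ref{prp:alg}.

If $\theta$ had a shrinking interval or a Wald statistic, the CATE would be certifiable by Theorem~\ref{thm:theta}. A draw $(X,W)$ with regression function $f\in\mathbb C$ can be turned into an observation from the experiment with $\mu_1=f$. Toss a fair coin $D$, set $Y=W$ if $D=1$, and let $Y$ be a fair coin otherwise. A certificate for $\tau=f-1/2$ would thus give one for $\mathbb C$, contradicting Proposition~\ref{prp:examples}(ii).
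\end{proof}

\end{document}
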